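\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bm{\mathbf{m}}
\def\bW{\mathbf{W}}
\def\bt{\boldsymbol{\theta}}
\def\ve{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{Double descent in three-layer neural networks:\\ Beyond optimal regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double descent is often attributed to insufficient regularization, since an optimal ridge penalty removes it in standard linear and random feature models. We show that for fully trained three-layer ReLU networks it can survive every choice of weight decay. For an explicit regression problem in the plane with Gaussian noise, we determine the prediction error of the optimally tuned global minimizer as a function of the width, up to factors $n^{o(1)}$. The error falls to $n^{-1/7}$, returns to a constant when the number of parameters reaches the sample size $n$, and falls to $n^{-1/7}$ again. If the informative inputs are less noisy than the others, the second valley can be polynomially lower than the first. Overparametrization can then be necessary: for each $\epsilon>0$ there is a problem on which every three-layer architecture with at most $n^{2-\epsilon}$ parameters has error at least of order $1/\log^2n$, however it is tuned, while larger networks converge at a polynomial rate. A peak of constant height also occurs at every greater depth. The mechanism is a trade-off between width and norm, which makes noise cheaper to fit than signal at intermediate widths.
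\end{abstract}

\section{Introduction}
Neural networks are routinely trained with more parameters than observations, and making them larger tends to help. \citet{belkin} described this experience by the double descent curve. The prediction error decreases with the model size, rises to a peak when the model becomes able to interpolate the data, and then decreases again, often to a lower level than before.

There are two competing accounts of the peak. In the first, it is a symptom of too little regularization. Optimal ridge penalties remove it in isotropic linear models and in random feature models \citep{nakkiran,hastie,mei}, and tuned weight decay removes it in experiments with convolutional networks \citep{nakkiran}. In the second account, put forward by \citet{wang}, double descent is intrinsic to trained networks. They argue that it occurs in fixed dimension, that optimal regularization does not eliminate it, and that its second valley is the lower one when the signal is strong.

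The evidence of \citet{wang} is the shape of an upper bound for two-layer networks, which does not determine the shape of the risk. Indeed, \citet{yang} showed that the plateau of that bound can be lowered to the rate of its first valley. \citet{yu} proved lower bounds for multilayer networks under a prescribed schedule of penalties, and expressly made no claim about penalties tuned at each width. To decide between the two accounts, one needs lower bounds that hold for all values of the regularization parameter. We consider two questions:
\begin{itemize}
\item Can a fully trained network, in fixed dimension and with the best weight decay at every width, be accurate on both sides of the interpolation threshold and inconsistent at the threshold?
\item Can an overparametrized network outperform every underparametrized one by a power of the sample size?
\end{itemize}
For networks with two hidden layers, the answer to both is yes.

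Specifically, we observe independent pairs from the regression model
\begin{equation}\label{eq:model}
y_i=f^*(\bx_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with predictors in the unit disk, a bounded target $f^*$, and Gaussian errors. We fit a ReLU network with two hidden layers of $m$ units, and hence about $m^2$ parameters, by least squares with weight decay. For $\sqrt n\le N\le n^{1-o(1)}$, Theorem~\ref{thm:curve} gives a problem on which the optimally tuned prediction error is of constant order for $m\le\sqrt N/4$. From $m=N^{1/2+o(1)}$ onward, the error is bounded \emph{above and below}, up to factors $n^{o(1)}$, by
\begin{equation}\label{eq:phi}
\varphi(m)=\min\biggl\{\frac{m^2}{n},\ \biggl(\frac{\sqrt n}{\min(m,N)}\biggr)^{2/5}\biggr\}.
\end{equation}
At the interpolation threshold $m=\sqrt n$ it is at least an absolute constant. The lower bounds hold even if the weight decay is chosen after seeing the data, by an oracle that knows the prediction error.

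Figure~\ref{fig:curve} shows the resulting curves. For $N\le n^{6/7}$ the errors in \eqref{eq:model} can be identically distributed. For larger $N$ we take the informative inputs to be less noisy than the rest, and the second valley is then polynomially lower than the first. Theorem~\ref{thm:deep} extends the peak to every greater depth. Theorem~\ref{thm:necessary} allows the two hidden layers to have any widths and shows that nearly $n^2$ parameters can be needed for a polynomial rate. As with minimax lower bounds, our problems depend on $n$; Section~\ref{sec:disc} discusses this and other restrictions.

\begin{figure}
\centering
\begin{tikzpicture}[x=5cm,y=13cm,font=\small]
\draw[->] (0,-.21)--(1.08,-.21) node[right]{$m$};
\draw[->] (0,-.21)--(0,.03);
\draw[dashed] (.5,-.21) node[below]{$n^{1/2}$}--(.5,.02);
\draw[thick] (0,0) node[left]{$1$}--(.429,0)--(.429,-.143)--(.5,0)--(.857,-.143)--(1.05,-.143);
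\draw[dotted] (0,-.143) node[left]{$n^{-1/7}$}--(.857,-.143)--(.857,-.21) node[below]{$N$};
\end{tikzpicture}\quad
\begin{tikzpicture}[x=5cm,y=13cm,font=\small]
\draw[->] (0,-.21)--(1.08,-.21) node[right]{$m$};
\draw[->] (0,-.21)--(0,.03);
\draw[dashed] (.5,-.21) node[below]{$n^{1/2}$}--(.5,.02);
\draw[thick] (0,0) node[left]{$1$}--(.465,0)--(.465,-.07)--(.5,0)--(.93,-.172)--(1.05,-.172);
\draw[dotted] (0,-.07) node[left]{$n^{-0.07}$}--(.465,-.07);
\draw[dotted] (0,-.172) node[left]{$n^{-0.172}$}--(.93,-.172)--(.93,-.21) node[below]{$N$};
\end{tikzpicture}
\caption{Optimally tuned prediction error in Theorem~\ref{thm:curve}, on logarithmic axes. Left: $N=n^{6/7}$ with identically distributed noise. Right: $N=n^{0.93}$ with less noise on the informative inputs. The dashed line is the interpolation threshold.}\label{fig:curve}
\end{figure}

The idea behind these results is a \emph{width--norm trade-off}. Our target has sharp creases along parabolas. A second-layer unit can follow a parabola through about as many points as there are first-layer units, so the norm needed to express the signal is proportional to $1+N/m$. It keeps decreasing long after the network has enough parameters to express the signal. Noise on a line segment, on the other hand, can be fitted at nearly minimal norm as soon as $m^2\asymp n$. A narrow network avoids overfitting because it has few parameters, and a wide one because the signal has become cheaper than the noise. In between, any penalty that admits the signal also admits the noise.

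\subsection{Related work}
Exact risk curves are known for linear and random feature models \citep{hastie,mei}. \citet{chen} designed distributions on which unregularized linear regression has arbitrarily many descents. For trained networks with quadratic activation, \citet{martin} and \citet{girardin} studied overfitting and the role of width in high-dimensional limits. \citet{nakkiran} gave a two-dimensional example with heteroscedastic noise in which optimally tuned ridge regression is slightly worse with two observations than with one. There, a clean and a noisy part of the data call for different penalties. We use the same conflict, and arrange for it to appear and disappear as the width grows.

That wider networks may generalize better because they contain solutions of smaller norm was suggested by \citet{neyshabur-search}. \citet{jacot} studied the width at which the minimal weight norm stops decreasing, and \citet{parkinson} compared the norms required at depths two and three. \citet{bubeck} proved that smooth interpolation of noisy high-dimensional data needs about $nd$ parameters. Theorem~\ref{thm:necessary} is a necessity statement of a different kind, since it concerns prediction and holds for $d=2$.

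Several of our tools are classical. Fitting $P$ values with two hidden layers of width $O(\sqrt P)$ goes back to \citet{huang} and \citet{yun}, and we borrow from the latter the device of traversing blocks of points in alternating order. Counting linear pieces is a standard source of lower bounds \citep{telgarsky}. The exponent $2/5$ in \eqref{eq:phi} is that of regression with a bounded variation derivative \citep{mammen}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} describes the networks and the regression problems, and establishes the width--norm trade-off. Section~\ref{sec:method} introduces the estimator and determines how much noise a network of given width and norm can fit. The risk curve and its extension to deeper networks are in Section~\ref{sec:main}. Section~\ref{sec:under} treats arbitrary three-layer architectures, and Section~\ref{sec:disc} is a discussion. Proofs are given in the Appendix.

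\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\sigma(z)=z_+=\max(z,0)$ and $\langle f,g\rangle_n=n^{-1}\sum_if(\bx_i)g(\bx_i)$, with norm $\|\cdot\|_n$; the same notation applies to the noise vector $\xi$. The coordinate vectors are $\be_1,\dots,\be_d$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $c,C>0$ depend at most on the depth and may change from line to line. Throughout, $n$ is sufficiently large.

\subsection{Neural networks and their size}
A network with $L\ge2$ hidden layers of widths $\bm=(m_1,\dots,m_L)$ is
\[
\bz_0=\bx,\qquad \bz_k=\sigma(\bW_k\bz_{k-1}+\bb_k),\qquad g(\bx;\bt)=\ba^T\bz_L ,
\]
where $\bt\in\Theta_\bm$ collects all weights and biases. Three-layer networks have $L=2$. When all widths equal $m$, we write $m$ for $\bm$. The \emph{size} of the network is $\rho(\bt)=\|\bt\|^{L+1}$, so that the weight decay penalty is $\|\bt\|^2=\rho(\bt)^q$ with $q=2/(L+1)$.

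Let $\cP_0$ consist of the affine functions with gradient of norm at most one. Let $\cP_k$ consist of the functions $b+\sum_{j=1}^{m_k}c_j\sigma(g_j)$ with $g_j\in\cP_{k-1}$ and $\sum_j|c_j|\le1$. We use three elementary facts.
\begin{itemize}
\item[(P1)] $g(\cdot;\bt)\in\rho(\bt)\cP_L$. Each member of $\cP_k$ is $1$-Lipschitz and is a difference of two convex $1$-Lipschitz functions.
\item[(P2)] Placing networks side by side realizes the sum of their outputs. The widths add, and so do the values of $\rho^q$.
\item[(P3)] If $\bb_2=\dots=\bb_L=0$, the layers can be rescaled without changing $g$ so that $\rho\le C\|\ba\|\|\bW_L\|\cdots\|\bW_2\|\|(\bW_1,\bb_1)\|$.
\end{itemize}
For (P1), give each first-layer unit the norm of its weight vector. Give each later unit, and the output, the sum of the values of its inputs times the absolute weights. The value $\nu(\bt)$ at the output is a path norm, and it is at most $\|\ba\|\prod_k\|\bW_k\|\le\rho(\bt)$ by the Cauchy--Schwarz inequality \citep[cf.][]{neyshabur-norm}. Dividing each nonconstant unit by its value proves the first claim. The decomposition follows from the familiar identity $\sigma(g_1-g_2)=\max(g_1,g_2)-g_2$. We will also use
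\begin{equation}\label{eq:hat}
(v-|z|)_+=\sigma(z+v)-2\sigma(z)+\sigma(z-v),\qquad v\ge0 .
\end{equation}

\subsection{Assumptions}
All our examples are instances of \eqref{eq:model} with the following structure.
\begin{itemize}
\item[(C1)] The law $\mu$ of $\bx_i$ is supported on a finite subset $\cX=\cX_0\cup\cX_1$ of the unit ball. The set $\cX_0$ consists of the $n$ points $-(j\ell/n)\be_1+\be_d/2$, $1\le j\le n$, where $0<\ell\le1/n$. They have equal masses, with total at least $1/2$. Each point of $\cX_1$ has positive first coordinate and mass at least $24\log n/n$.
\item[(C2)] $0\le f^*\le1$, and $f^*=0$ on $\cX_0$.
\item[(C3)] $\xi_i=\ve_i$ if $\bx_i\in\cX_0$ and $\xi_i=\tau\ve_i$ if $\bx_i\in\cX_1$, where $0\le\tau\le1$ and the $\ve_i$ are independent $N(0,1)$ variables, independent of the predictors.
\end{itemize}
Thus $\cX_0$ carries only noise and $\cX_1$ carries the signal. The case $\tau=1$ is the usual homoscedastic model. We put $B_*=n^2/\ell$, which will be the size needed to memorize the noise. It can be given any value of at least $n^3$.

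We measure prediction error by
\[
\cE(\bt)=\int\min\bigl\{(g(\bx;\bt)-f^*(\bx))^2,1\bigr\}\,d\mu(\bx).
\]
Within a factor of four, this is the squared $L_2(\mu)$ error of the network with its output clipped to $[-1,2]$. Lower bounds on $\cE$ also apply to the unclipped network.

\subsection{Approximation properties}
The signal is assembled from the following planar sets.

\begin{definition}
Let $K,M$ be positive integers, $0<\alpha\le1$, $0\le h\le1/8$, and $0<\delta<1/(8K^2M)$. The \emph{comb} with these parameters consists of the points
\[
(t_i,\ t_i^2+h+j\delta),\qquad t_i=\frac{i}{2K},\quad1\le i\le K,\quad0\le j\le2M .
\]
Its \emph{target} is $\alpha$ for odd $j$ and $0$ for even $j$. Its $i$th \emph{tooth} is the vertical segment spanned by the points with index $i$.
\end{definition}

\begin{proposition}\label{prop:upper}
For each integer $1\le s\le K$, some three-layer network with widths at most $(K/s+3,\,3sM)$ and size at most $CsM\alpha/\delta$ equals the target on the comb. With $u(\bx)=x_2-x_1^2-h$, this network vanishes where $u\ge2M\delta$, and also where $0\le x_1\le1/2$ and $u\le-s^2/(4K^2)$.
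\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose that $\mu$ spreads mass $\pi$ uniformly over a comb on which $f^*$ equals the target. A three-layer network has $\cE(\bt)\ge\pi\alpha^2/192$ in each of the following cases:
\begin{itemize}
\item[(a)] $M=1$ and $m_1m_2\le K/16$;
\item[(b)] $M=1$ and $\rho(\bt)\le(\alpha/\delta)(1+K/m_1)/36$;
\item[(c)] $m_2\le M/4$ and $\rho(\bt)\le(\alpha/\delta)KM/32$.
\end{itemize}
\end{proposition}

For $M=1$ and equal widths, the two propositions match. The target becomes representable at $m\asymp\sqrt K$, and from then on the least size that fits it is of order $(\alpha/\delta)(1+K/m)$. A function on $3K$ points thus keeps getting cheaper until the network has about $K^2$ parameters.

\section{Methodology and the exchange of signal for noise}\label{sec:method}

\subsection{Regularized estimation}
We study the weight decay estimator
\begin{equation}\label{eq:opt}
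\widehat\bt\in\argmin_{\bt\in\Theta_\bm}\biggl\{\frac1{2n}\sum_{i=1}^n\bigl(y_i-g(\bx_i;\bt)\bigr)^2+\lambda\|\bt\|^2\biggr\}
\end{equation}
and its \emph{optimally tuned error}
\[
\cR(\bm)=\inf\bigl\{\cE(\widehat\bt):\lambda>0,\ \widehat\bt\text{ solves \eqref{eq:opt}}\bigr\}.
\]
The infimum is taken for the observed sample, so a lower bound on $\cR$ applies to cross-validation and to any other tuning rule. Our upper bounds on $\cR$ hold for a deterministic $\lambda$ and every minimizer.

The \emph{gain} of a function $f$ is the amount by which its training loss is below that of $f^*$:
\[
\Gamma(f)=\langle\xi,f-f^*\rangle_n-\tfrac12\|f-f^*\|_n^2,\qquad\Gamma(\bt)=\Gamma(g(\cdot;\bt)).
\]
Call $\bt\in\Theta_\bm$ \emph{efficient} if $\Gamma(\bt)\ge\Gamma(\bt')$ for all $\bt'\in\Theta_\bm$ with $\rho(\bt')\le\rho(\bt)$. Every solution of \eqref{eq:opt} is efficient, and our lower bounds use nothing else about it. They therefore also cover norm constraints and arbitrary increasing functions of $\|\bt\|$ as penalties.

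\subsection{The cost of fitting noise}
The gain available from the noise at widths $\bm$ and size $R$ is governed by
\[
\psi(\bm,R)=\min\biggl\{\frac{m_1m_2}{n},\ \Bigl(\frac R{B_*}\Bigr)^{2/5},\ 1\biggr\}.
\]

\begin{proposition}\label{prop:noise}
Assume (C1)--(C3), and either $L=2$ or equal widths. There is a constant $c_0\in(0,1)$ such that the following holds with probability $1-O(n^{-1/3}\log n)$. Whenever $\psi(\bm,R)\ge n^{-2/3}$, some network $u$ with widths $\bm$ and size at most $R$ vanishes on $\cX_1$ and satisfies
\[
\langle\xi,u\rangle_n-\tfrac12\|u\|_n^2\ge c_0\psi(\bm,R).
\]
\end{proposition}

Now let $f$ be a fixed function that vanishes on $\cX_0$ and has $|f-f^*|\le\alpha$ on $\cX$. With probability at least $1-n^{-2}$, we have $\langle\xi,f-f^*\rangle_n\ge-2\alpha\sqrt{\log n/n}$. Since $f-f^*$ and $u$ have disjoint supports in $\cX$,
\begin{equation}\label{eq:exchange}
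\Gamma(f+u)\ge c_0\psi(\bm,R)-\alpha^2-\frac{2\log n}n .
\end{equation}
This inequality drives all our lower bounds. A network that is large enough to fit an expensive component of the signal could drop that component and fit noise instead. If it is efficient, its own gain must be at least as large as the result of this exchange.

\subsection{Complexity control}
The next result shows that a large gain forces a large prediction error. It also shows that Proposition~\ref{prop:noise} is nearly sharp for equal widths. Define
\[
r(\bt)=\min\biggl\{\frac{(\max_km_k)^2\log^2n}{n},\ \Bigl(\frac{\rho(\bt)}{B_*}\Bigr)^{2/5}+v_n,\ 1\biggr\},\qquad v_n=\frac{\tau^2|\cX_1|+\log n}{n}.
\]

\begin{proposition}\label{prop:complex}
Under (C1)--(C3), with probability $1-O(1/n)$, all networks of all widths satisfy
\begin{align}
c\,\cE(\bt)+\Gamma(\bt)&\le Cr(\bt),\label{eq:U}\\
\Gamma(\bt)&\le Cr(\bt)^{5/8}\{\cE(\bt)\log^2n+n^{-2}\}^{3/8},\label{eq:L2}\\
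\Gamma(\bt)&\le C\cE(\bt)^{1/2}.\label{eq:L1}
\end{align}
\end{proposition}

Inequality \eqref{eq:U} yields one upper bound for each valley.

\begin{proposition}\label{prop:valleys}
Suppose that some network with widths $\bm$ and size at most $B$ equals $f^*$ on $\cX$. On the event of Proposition~\ref{prop:complex}, every solution of \eqref{eq:opt} satisfies:
\begin{itemize}
\item[(a)] $\cE(\widehat\bt)\le C(\max_km_k)^2\log^2n/n$, if $\lambda=B^{-q}/n$;
\item[(b)] $\cE(\widehat\bt)\le C_p\{(B/B_*)^p+v_n\}$, if $\lambda=B^{-q}(B/B_*)^p$, where $0<p\le2/5$ and $p<q$.
\end{itemize}
\end{proposition}

\section{Main results}\label{sec:main}

\subsection{The optimally tuned risk curve}
Recall the function $\varphi$ from \eqref{eq:phi}.

\begin{theorem}\label{thm:curve}
There are absolute constants $c,C_0>0$ with the following property. Put $\Lambda=\exp(C_0\sqrt{\log n})=n^{o(1)}$. Let the integer $N$ and the noise level $\tau\in[0,1]$ satisfy
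\begin{equation}\label{eq:cond}
\sqrt n\le N\le\frac n\Lambda,\qquad\frac{\tau^2N}{n}\le\Bigl(\frac{\sqrt n}N\Bigr)^{2/5}.
\end{equation}
Then there is a problem in the plane obeying (C1)--(C3) for which, with probability at least $1-n^{-1/4}$, three-layer networks of width $m$ satisfy
\begin{itemize}
\item[(a)] $\cR(m)\ge c$ for all $m\le\sqrt N/4$ and all $\sqrt n/2\le m\le2\sqrt n$;
\item[(b)] $\cR(m)\ge\varphi(m)/\Lambda$ for all $m$;
\item[(c)] $\cR(m)\le\Lambda\varphi(m)$ for all $m\ge\sqrt{\Lambda N}$.
\end{itemize}
\end{theorem}

Up to factors $n^{o(1)}$, the underparametrized minimum risk is therefore $N/n$, reached at $m\approx\sqrt N$. The overparametrized minimum risk is $(\sqrt n/N)^{2/5}$, reached for all $m\ge N$. At the peak, optimal tuning improves on the zero predictor by at most a constant factor.

The second condition in \eqref{eq:cond} allows $\tau=1$ exactly when $N\le n^{6/7}$. At $N\approx n^{6/7}$ both valleys are $n^{-1/7+o(1)}$. For $N\approx n^\gamma$ with $6/7<\gamma<1$, the condition asks for a high signal-to-noise ratio on $\cX_1$. The second valley is then lower than the first by the factor $n^{(7\gamma-6)/5+o(1)}$. Hence the three features predicted by \citet{wang} all occur for three-layer networks, with polynomial gaps.

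\subsection{Deeper networks}
An additional layer lets a narrow network follow a parabola cheaply, so the same example does not serve at greater depth. We replace it by a nested family of curves, each level of which uses up one layer.

\begin{theorem}\label{thm:deep}
For each $L\ge2$ there is a constant $c>0$ and a problem in $\R^L$ obeying (C1)--(C3) with $\tau=1$ such that, with probability at least $1-n^{-1/4}$, networks with $L$ hidden layers of width $m$ satisfy
\[
\cR(1)\ge c,\qquad\cR(\lceil n^{4/9}\rceil)\le n^{-1/10},\qquad\min_{\sqrt n\le m\le n^{5/8}}\cR(m)\ge c,\qquad\sup_{m\ge n}\cR(m)\le n^{-c}.
\]
\end{theorem}

\section{Suboptimality of underparametrized architectures}\label{sec:under}
Theorem~\ref{thm:curve} compares networks whose hidden layers have equal widths. Its signal needs only the first layer to be wide, so one might hope that a well-chosen shape always makes overparametrization unnecessary. This is not so. Part (c) of Proposition~\ref{prop:lower} provides a signal that needs a wide second layer, and we can combine the two.

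\begin{theorem}\label{thm:necessary}
Let $w$ be an integer with $1\le w\le n/\log^2n$, and let $\tau\le(w/n)^{1/5}$. There is a problem in the plane obeying (C1)--(C3) for which, with probability at least $1-n^{-1/4}$, three-layer networks satisfy
\[
\cR(m_1,m_2)\ge\frac{c}{\log^2n}\quad\text{if }\min(m_1,m_2)\le w,
\]
and
\[
\cR(m_1,m_2)\le C\Bigl(\frac{w\log n}{n}\Bigr)^{2/5}\quad\text{if }\min(m_1,m_2)\ge n .
\]
\end{theorem}

The lower bound covers every architecture with at most $w^2$ parameters. With $w=\lceil\sqrt n\rceil$, all underparametrized architectures have error at least $c/\log^2n$ under every weight decay, while large ones attain $n^{-1/5+o(1)}$. With $w=\lceil n^{1-\epsilon/2}\rceil$, a polynomial rate is attainable, but only with more than $n^{2-\epsilon}$ parameters. Expressive power does not explain this, since the target in the proof is represented exactly with $o(n)$ parameters.

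\section{Discussion}\label{sec:disc}
Optimal weight decay does not in general make the risk of a trained network monotone in its width, even approximately. The examples also suggest a way of thinking about the phenomenon.

\paragraph{Complexity control}
Width enters the problem twice. It increases the amount of noise that can be fitted, through the term $m^2/n$. It also decreases the norm that must be tolerated in order to fit the signal. The first effect saturates at the interpolation threshold and the second does not, which produces the second descent. Neither valley involves interpolating the noise.

\paragraph{Choice of regularizer}
The path norm $\nu$ is the multilayer analogue of the scaled variation norm of \citet{wang}, with biases omitted. It is at most $\rho$, and it satisfies (P1)--(P3) with $q=1$. The proofs therefore apply without change to minimizers with the penalty $\lambda\nu(\bt)$. In particular, the peak is not caused by the concavity of $\rho\mapsto\rho^q$.

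\paragraph{Scope}
Our theorems show what can happen and make no claim about typical data. The distributions are finitely supported and depend on $n$. The targets are bounded, but their slopes grow polynomially in $n$, so they do not lie in a fixed norm ball. The results concern global minimizers, and parameters are counted in the fully connected architecture; the good wide networks that we construct have few nonzero weights. Two-layer networks are not treated here.

It remains open whether the second valley can be polynomially lower than the first when the noise is identically distributed and Gaussian. It would also be useful to know whether the exponent $1/7$ can be increased, and whether a polynomial peak can occur for uniformly distributed predictors.

\appendix
\section{Proofs for Section \ref{sec:prelim}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Keep the notation $t_i=i/(2K)$ for $1\le i\le s\lceil K/s\rceil$, and split these indices into consecutive blocks of length $s$. For $1\le j\le s$ let
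\[
T_j=\{t_i:i\equiv j\text{ or }i\equiv1-j\pmod{2s}\}.
\]
The sets $T_j$ partition the $t_i$, and each contains one point from every block. Define
\[
G_j(t)=\max_{t'\in T_j}(2t't-t'^2)=t^2-\dist(t,T_j)^2 .
\]
The points of $T_j$ in blocks $b$ and $b+1$ have midpoint $\kappa_b=(2bs+1)/(4K)$, which does not depend on $j$. Hence all the $G_j$ are piecewise linear with the same knots $\kappa_b$. There are fewer than $K/s$ knots, and the slope jumps are at most $2s/K$.

Let $\zeta(z)=\sum_{k=1}^M(\delta-|z-(2k-1)\delta|)_+$, which vanishes outside $(0,2M\delta)$, and set
\[
g(\bx)=\frac\alpha\delta\sum_{j=1}^s\zeta\bigl(x_2-h-G_j(x_1)\bigr)=\frac\alpha\delta\sum_{j=1}^s\zeta\bigl(u(\bx)+\dist(x_1,T_j)^2\bigr).
\]
On the $i$th tooth, the term with $t_i\in T_j$ equals the target. The other terms vanish because $\dist(t_i,T_j)^2\ge1/(4K^2)>2M\delta$. The stated vanishing properties follow from the second formula, since $\dist(t,T_j)\le s/(2K)$ on $[0,1/2]$.

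Use the first-layer units $\sqrt{s/K}\,\sigma(x_1-\kappa_b)$, $\sigma(x_1+1)$, $\sigma(x_2+1)$, and $\sigma(1)$. This layer has norm $O(1)$. By \eqref{eq:hat}, on the unit ball $g$ needs $3sM$ second-layer units, each with a weight vector of norm $O(1)$ and no bias. The output weights are $O(\alpha/\delta)$. Now apply (P3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Each of the $KM$ points with odd $j$ forms a \emph{triple} with its two vertical neighbors. Let $Df$ be the second difference of $f$ on a triple, so that $Df^*=-2\alpha$. It suffices to show that $|Dg|\le\alpha$ on at least half of the triples. Each such triple contains a point with $|g-f^*|\ge\alpha/4$, and each point lies in at most two triples. Such points then make up at least $1/12$ of the comb, which gives the bound.

First, \emph{a line meets at most two teeth}. This is clear for a vertical line. If the graph of an affine function $A$ met three teeth, then $t^2+h+M\delta-A(t)$ would have absolute value at most $M\delta$ at three points spaced at least $1/(2K)$ apart. Its second divided difference, which equals $1$, would be at most $8K^2M\delta<1$.

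(a) and (b). Discard the at most $2m_1$ teeth met by zero lines of the nonconstant first-layer preactivations. These preactivations have at most $2m_1$ zeros on the parabola $x_2=x_1^2+h$. The remaining teeth therefore form at most $2m_1+1$ groups, on each of which the first-layer activation pattern is constant. On a group, a second-layer preactivation agrees with a single affine function, so the unit is affine on all but two teeth of the group. In total, each second-layer unit fails to be affine on at most $6m_1+2\le8m_1$ teeth.

Thus $Dg=0$ on all but $8m_1m_2$ triples, which proves (a). A $1$-Lipschitz function has second differences at most $2\delta$, so (P1) gives
\[
\sum|Dg|\le2\delta\rho(\bt)\min(8m_1,K).
\]
Since $(1+K/m_1)\min(8m_1,K)\le9K$, the sum is at most $\alpha K/2$ in case (b), as required.

(c). For $f\in\cP_1$, let $V_i$ be the total variation of the derivative of $f$ along the $i$th tooth. As a line meets at most two teeth, $\sum_iV_i\le2$. If $f$ is monotone on the tooth, then $\sigma(f)$ equals $f$ on one side of some point and $0$ on the other. Apart from one triple, the values $|D\sigma(f)|$ on the tooth then sum to at most $\delta V_i$.

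If $f$ is not monotone on the tooth, then $|f'|\le V_i$ there. We can write $f=f_1-f_2$ with $f_1,f_2$ convex, $-V_i\le f_1'\le2V_i$, and $0\le f_2'\le V_i$. The derivative of $\sigma(f)=\max(f_1,f_2)-f_2$ has variation at most $4V_i$, so the values $|D\sigma(f)|$ sum to at most $4\delta V_i$.

Apply this to the $m_2$ units in (P1). After discarding at most $m_2K\le KM/4$ triples, we get $\sum|Dg|\le8\delta\rho(\bt)\le\alpha KM/4$. At most $KM/4$ of the remaining triples can have $|Dg|>\alpha$.
\end{proof}

\section{Proofs for Section \ref{sec:method}}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Fix powers of two $k_1,k_2$ with $P=k_1k_2\le n/12$. Cut $[-\ell,0]$ into $k_1$ blocks, each of $k_2+2$ cells of length $\eta\ge\ell/(3P)$. Call a cell \emph{inner} if it is not at an end of its block. For each of the $P$ inner cells $I$, let $H_I(x_1)$ be the symmetric hat of height one supported on $I$. We consider functions $u=\beta\sum_{I\in\mathcal I}H_I$, where $0<\beta\le1$ and $\mathcal I$ is any set of inner cells. They vanish on $\cX_1$.

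\emph{Step 1: realizations of size $O(\beta P/\eta)$.}
Let $Z(x_1)$ be continuous and linear on each block, alternately rising from $0$ to $k_2+2$ and falling back. Extend it by zero on the left and linearly on the right. For $1\le j\le k_2$, each block has one inner cell on which $j\le Z\le j+1$. On the inner cells of that block, let $v_j=1/2$ if this cell is in $\mathcal I$ and $v_j=0$ otherwise. Let $v_j$ vanish outside $(-\ell,0)$ and be linear on the remaining intervals. Then
\[
u=2\beta\sum_{j=1}^{k_2}\bigl(v_j-|Z-j-\tfrac12|\bigr)_+ .
\]
The functions $Z$ and $v_j$ have $3k_1+1$ knots in all. Use one first-layer unit for each knot and one constant unit. By \eqref{eq:hat}, $u$ is a network with widths $(3k_1+2,3k_2)$, second-layer weights $O(1/\eta)$, and output weights $O(\beta)$. By (P3), its size is $O(\beta P/\eta)$. Since $u\ge0$, further layers of one unit each can be appended with the same bound.

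For $L=2$ we also need two degenerate shapes. Computing the hats in the first layer gives widths $(3P,1)$ and the same bound on the size. For widths $(1,3P)$, put $\gamma=(\beta P/\eta)^{1/3}$. Use the first-layer unit $z=\sigma(-\gamma x_1)$, second-layer units $\sigma\{\gamma P^{-1/2}(z-\gamma t)\}$ with $t\in[0,\ell]$, and output weights $O(\gamma P^{-1/2})$. Since $\gamma^3\le n^2/\ell\le\ell^{-3}$, the biases have norm $O(\gamma^2\ell)=O(\gamma)$. Hence $\rho=O(\gamma^3)$ again.

\emph{Step 2: the gain.}
Let $Y_I=\sum_i\ve_iH_I(\bx_i)$. A cell contains at most $2n/P$ points of $\cX_0$, and its middle half contains at least $n/(12P)$. Hence $\E Y_I^2\asymp n/P$ and $\E Y_I^4\le C(n/P)^2$. By symmetry and H\"older's inequality, $\E(Y_I)_+\ge c\sqrt{n/P}$.

Replacing one observation by an independent copy changes $\sum_I(Y_I)_+$ by at most $|\ve_i|+|\ve_i'|$. By the Efron--Stein inequality, this sum has variance $O(n)$. It therefore exceeds $c'\sqrt{nP}$ with probability $1-O(1/P)$, for a constant $c'\in(0,1)$. On this event, take $\mathcal I=\{I:Y_I>0\}$ and $\beta=c'\sqrt{P/n}$. Then
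\[
\langle\xi,u\rangle_n-\tfrac12\|u\|_n^2\ge c'\beta\sqrt{P/n}-\tfrac12\beta^2=\frac{c'^2P}{2n},\qquad\rho\le\frac{C\beta P^2}{\ell}\le CB_*\Bigl(\frac Pn\Bigr)^{5/2}.
\]

\emph{Step 3: the choice of $P$.}
Let $P$ be the largest power of two not exceeding $c''n\psi(\bm,R)$, where $c''\le1/100$ is small enough that the size above is at most $R$. If $m_1,m_2\ge5$, then $P=k_1k_2$ with powers of two $k_i\le m_i/5$, and the first realization fits. Otherwise $L=2$, the larger width is at least $m_1m_2/4\ge3P$, and one of the degenerate realizations fits. A union bound over the pairs $(k_1,k_2)$ with $c''n^{1/3}/2\le P\le n/12$ completes the proof.
\end{proof}

In the next proof, $\cN(t,\cG)$ is the covering number in the supremum norm on $\cX$. We use three known bounds.
\begin{itemize}
\item ReLU networks of fixed depth with $W$ parameters have pseudo-dimension $O(W\log W)$ \citep{bartlett}.
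\item A class of pseudo-dimension $D$ with values in $[-b,b]$ has $\log\cN(t,\cG)\le D\log(1+2b|\cX|/t)$ \citep[Theorem 12.2]{anthony}.
\item The convex $1$-Lipschitz functions on $[0,1]$ that vanish at $0$ have supremum norm entropy $O(t^{-1/2})$ \citep{bronshtein}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:complex}]
Let $b=3\sqrt{\log n}$, and let $n_\bx$ count the observations at $\bx$. Note that $|\cX|\le2n$. Gaussian, chi-square, and Chernoff bounds show that the following hold with probability $1-O(1/n)$:
\begin{gather}
\max_i|\xi_i|\le b,\qquad\|\xi\|_n\le2,\qquad n_\bx\le12n\mu(\bx)\log n\ \text{ on }\cX,\notag\\
n_\bx\ge n\mu(\bx)/2\ \text{ on }\cX_1,\qquad\langle\xi,f\rangle_n\le C\sqrt{v_n}\,\|f\|_n\ \text{ for all $f$ supported on }\cX_1.\label{eq:signalpart}
\end{gather}
Let $\Delta$ be $g(\cdot;\bt)-f^*$ clipped to $[-b,b]$. Clipping does not change $\cE$. It cannot decrease $\xi_iz-z^2/2$, which is concave in $z$ and maximal at $\xi_i$. Thus
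\begin{equation}\label{eq:clip}
\Gamma(\bt)\le\langle\xi,\Delta\rangle_n-\tfrac12\|\Delta\|_n^2,\qquad\|\Delta\|_n^2\le C\cE(\bt)\log^2n .
\end{equation}

\emph{Step 1: chaining.}
Fix $r\in[\log n/n,1]$ and a class $\cG$ with
\begin{equation}\label{eq:entropy}
\log\cN(t,\cG)\le Cnr^{5/4}t^{-1/2},\qquad0<t\le\sqrt r .
\end{equation}
We claim that, with probability $1-O(n^{-2})$, all $f\in\cG$ and all $s\in[1/n,\sqrt r]$ satisfy
\begin{equation}\label{eq:chain}
\langle\xi,f\rangle_n\le Cr^{5/8}s^{-1/4}(\|f\|_n+s),\qquad\int\min(f^2,1)\,d\mu\le C(\|f\|_n^2+r).
\end{equation}
It is enough to treat the $O(\log n)$ values $s=2^{-k}\sqrt r$. Take minimal nets at the scales $2^{-j}s$, $j\ge0$. Their log-cardinalities are at most $CE_j$, where $E_j=nr^{5/4}s^{-1/2}2^{j/2}\ge2^{j/2}\log n$.

Given the predictors, $\langle\xi,f\rangle_n$ is centered Gaussian with variance at most $\|f\|_n^2/n$. By a union bound, the following hold with probability $1-O(n^{-3})$. Each point $f_0$ of the coarsest net has $\langle\xi,f_0\rangle_n\le C\sqrt{E_0/n}\,\|f_0\|_n$. Each difference between the nearest net points to some $f\in\cG$ at levels $j$ and $j-1$ contributes at most $C\sqrt{E_j/n}\,2^{-j}s$. Summing over $j$ gives the first inequality in \eqref{eq:chain}.

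For the second, apply the lower-tail Chernoff bound to $\min(f_0^2,1)$ for each of the $e^{Cnr}$ points of a $\sqrt r$-net. The result extends to $\cG$ by the triangle inequality, because $z\mapsto\min(|z|,1)$ is $1$-Lipschitz.

\emph{Step 2: two families of classes.}
Suppose that $r=m^2\log^2n/n\le1$. The functions $\Delta$ arising from networks with widths at most $m$ have entropy at most $Cm^2\log n\log(n/t)$ for $t\le1$. This implies \eqref{eq:entropy}, since
\begin{equation}\label{eq:log}
\log(n/t)\le C(\sqrt r/t)^{1/2}\log n\qquad\text{for }t\le\sqrt r .
\end{equation}

Next let $r\in[\log n/n,1]$ be a power of $1/2$. Consider the functions $\Delta1_{\cX_0}$ arising from networks of any widths with $\rho\le B_*r^{5/2}$. Parametrize the segment containing $\cX_0$ by $[0,1]$. By (P1), the network equals $g_0+n^2r^{5/2}(f_1-f_2)$ on it, where $g_0$ is a constant and $f_1,f_2$ are convex, $1$-Lipschitz, and zero at $0$. Because of the clipping, we may assume $|g_0|\le b+2n^2$. The entropy is thus at most
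\[
C\{(n^2r^{5/2}/t)^{1/2}+\log(n/t)\},
\]
and \eqref{eq:entropy} follows from \eqref{eq:log}. If $r\ge v_n$, then $\Delta1_{\cX_1}$ also satisfies \eqref{eq:chain}, by \eqref{eq:signalpart}.

There are $O(\sqrt n)$ classes in all. For $r=1$, \eqref{eq:chain} holds for every function because $\|\xi\|_n\le2$. Hence, with probability $1-O(1/n)$, \eqref{eq:chain} holds for all networks with $f=\Delta$ and $r=r(\bt)$.

\emph{Step 3: proof of \eqref{eq:U} and \eqref{eq:L2}.}
Taking $s=\sqrt r$ and using \eqref{eq:clip} gives $\Gamma\le Cr-\|\Delta\|_n^2/4$. Together with the second part of \eqref{eq:chain}, this is \eqref{eq:U}. We also have
\[
\Gamma\le Cr^{5/8}\max(\|\Delta\|_n,1/n)^{3/4}.
\]
If $\|\Delta\|_n\ge\sqrt r$, this follows from $\Gamma\le Cr$; otherwise, take $s=\max(\|\Delta\|_n,1/n)$. Now \eqref{eq:L2} follows from \eqref{eq:clip}.

\emph{Step 4: proof of \eqref{eq:L1}.}
Put $w_i=1+\ve_i^2$. For every real $z$, we have $\xi_iz-z^2/2\le w_i\min(|z|,1)$. The Cauchy--Schwarz inequality over the points of $\cX$ gives
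\[
\Gamma(\bt)\le\{V\cE(\bt)\}^{1/2},\qquad V=\frac1{n^2}\sum_{i,j}\frac{w_iw_j1\{\bx_i=\bx_j\}}{\mu(\bx_i)} .
\]
The diagonal part of $V$ is at most $(2/n)\sum_iw_i^2$. The rest is $(n-1)/n$ times a U-statistic. Its kernel has mean $4$, conditional mean $2w_i$ given the $i$th observation, and second moment $36|\cX|\le72n$, so its variance is $O(1/n)$. By Chebyshev's inequality, $V\le C$ with probability $1-O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valleys}]
A network equal to $f^*$ on $\cX$ has gain zero, so $\Gamma(\widehat\bt)\ge\lambda\{\rho(\widehat\bt)^q-B^q\}$. In case (a) this is at least $-1/n$, and \eqref{eq:U} applies. In case (b), let $z=\rho(\widehat\bt)/B$. Since $\min(x^{2/5},1)\le x^p$, \eqref{eq:U} gives
\[
c\,\cE(\widehat\bt)\le(B/B_*)^p(Cz^p-z^q+1)+Cv_n .
\]
The function $Cz^p-z^q$ is bounded above because $p<q$.
\end{proof}

\section{Proofs of results for three-layer networks}
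In this appendix and the next, we work on the events of Propositions~\ref{prop:noise} and \ref{prop:complex}. We also assume \eqref{eq:exchange} for the $O(\sqrt{\log n})$ deterministic functions $f$ to which it is applied. These events have joint probability at least $1-n^{-1/4}$.

\begin{proof}[Proof of Theorem \ref{thm:curve}]
\emph{Step 1: the problem.}
Let $A$ be a large absolute integer, $J=\lceil\sqrt{\log n}\rceil$, and $c_1=c_0/180$. For $j\ge0$ define
\[
K_j=A^jN,\qquad\alpha_j^2=\frac{c_1}4e^{-jJ},\qquad\delta_j=\frac{\alpha_j}{A^jn^3},\qquad B_j(m)=A^jn^3\Bigl(1+\frac{K_j}m\Bigr).
\]
Let $\cX_1$ be the union, over $0\le j\le J$, of the combs with parameters
\[
(K,M,\alpha,\delta,h)=\bigl(K_j,\,1,\,\alpha_j,\,\delta_j,\,j/(8J)\bigr).
\]
Comb $j$ carries mass $2^{-j-2}$, spread uniformly, and $f^*$ is its target there. Later combs are thus weaker but more expensive to fit. The remaining mass goes to $\cX_0$, and we set $B_*=n^3N/\sqrt n$.

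If $C_0$ is large, $N\le n/\Lambda$ ensures the mass condition in (C1) and $K_j<n$. The latter gives $\delta_j<1/(8K_j^2)$. Note that
\begin{equation}\label{eq:ratio}
\frac{\sqrt n}{\min(m,N)}\le\frac{B_0(m)}{B_*}\le\frac{2\sqrt n}{\min(m,N)} .
\end{equation}
Write $X\lessapprox Y$ for $X\le e^{CJ}Y$, where $C$ does not depend on $C_0$. For $m\ge\sqrt N/4$, we have $\varphi(m)\ge\min\{N/(16n),(\sqrt n/N)^{2/5}\}$. Hence \eqref{eq:cond} yields
\begin{equation}\label{eq:vn}
\varphi(m)\ge\frac1{16\sqrt n},\qquad v_n\lessapprox\varphi(m).
\end{equation}

\emph{Step 2: partial signals.}
For $0\le j\le J+1$, let $f_j$ equal $f^*$ on the combs $0,\dots,j-1$ and zero on the rest of $\cX$. We claim that if $m^2>K_j/16$, then $f_j$ is realized on $\cX$ with widths at most $m/2$ and size at most $B_j(m)/108$.

For $i<j$, allot the width $w_i=2^{i-j-1}m$ to comb $i$. If $\sqrt A\ge96$, then
\[
w_i\ge\tfrac18(\sqrt A/2)^{j-i}\sqrt{K_i}\ge6\sqrt{K_i}.
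\]
Apply Proposition~\ref{prop:upper} with $s=\lceil2K_i/w_i\rceil\le\sqrt{K_i}$. The resulting network has widths at most $w_i$. It vanishes on $\cX_0$. It also vanishes on the other combs, whose heights differ from that of comb $i$ by at least $1/(8J)$, while $s^2/(4K_i^2)\le1/(4N)$. Since $s\le1+K_j/m$, its size is at most $CA^{i-j}B_j(m)$.

By (P2), the sum of these networks has widths at most $m/2$ and size at most $C'B_j(m)/A$, with $C'$ independent of $A$. The claim follows on taking $A$ large.

\emph{Step 3: the upper bound.}
If $m^2\ge\Lambda N$ and $C_0$ is large, Step 2 realizes $f^*=f_{J+1}$ with size at most $B=B_{J+1}(m)\lessapprox B_0(m)$. For $m\le\sqrt n$, use Proposition~\ref{prop:valleys}(a). For $m>\sqrt n$, use Proposition~\ref{prop:valleys}(b) with $p=2/5<q=2/3$, together with \eqref{eq:ratio} and \eqref{eq:vn}. In both cases $\cR(m)\lessapprox\varphi(m)$.

\emph{Step 4: the lower bounds.}
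For $m\le\sqrt N/4$, Proposition~\ref{prop:lower}(a) applied to comb $0$ gives $\cR(m)\ge c$. Now let $m>\sqrt N/4$, let $\bt\in\Theta_m$ be efficient, and put $R=\rho(\bt)$. Let $j$ be the least index with $\alpha_j^2\le c_1\varphi(m)$. Then $j\le J$ by \eqref{eq:vn}, and $\varphi(m)\lessapprox\alpha_j^2$.

If $m^2\le K_j/16$ or $R\le B_j(m)/36$, the network misses comb $j$, and Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:under}
\cE(\bt)\ge2^{-j-2}\alpha_j^2/192\gtrapprox\varphi(m).
\end{equation}

Otherwise, write $\psi=\psi(m,R)$. By \eqref{eq:ratio}, $\psi\ge36^{-2/5}\varphi(m)\ge\varphi(m)/5$. Step 2 realizes $f_j$ with widths at most $m/2$ and size at most $R/3$. Let $u$ be the network of Proposition~\ref{prop:noise} for width $\lfloor m/2\rfloor$ and size $R/3$, and note that $\psi(\lfloor m/2\rfloor,R/3)\ge\psi/9\ge n^{-2/3}$.

By (P2), $f_j+u$ has widths at most $m$ and size at most $2^{3/2}R/3<R$. Efficiency and \eqref{eq:exchange} imply
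\begin{equation}\label{eq:over}
\Gamma(\bt)\ge\frac{c_0\psi}9-\alpha_j^2-\frac{2\log n}n\ge\frac{c_0\psi}{18},
\end{equation}
where we used $\alpha_j^2\le5c_1\psi=c_0\psi/36$ and \eqref{eq:vn}. Also, $r(\bt)\lessapprox\psi$ by \eqref{eq:vn}. Substituting in \eqref{eq:L2}, we find $\cE(\bt)\log^2n+n^{-2}\gtrapprox\psi$, and hence $\cE(\bt)\gtrapprox\varphi(m)$. Taking $C_0$ large proves (b) and (c).

Finally, if $\sqrt n/2\le m\le2\sqrt n$, then $\varphi(m)\ge1/4$ and $j=0$. The first bound in \eqref{eq:under} is then an absolute constant. So is the bound on $\cE(\bt)$ obtained from \eqref{eq:over} and \eqref{eq:L1}. This completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Let $N=\lfloor n/(300\log n)\rfloor\ge4w$, $\alpha^2=c_0N/(64n)$, and $B_*=n^3N/w$. Let $\cX_1$ consist of two combs with amplitude $\alpha$, each carrying mass $1/4$ uniformly. Their other parameters $(K,M,\delta,h)$ are
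\[
\Bigl(N,\ 1,\ \frac\alpha{n^3},\ \frac18\Bigr)\qquad\text{and}\qquad\Bigl(\Bigl\lfloor\frac N{4w}\Bigr\rfloor,\ 4w,\ \frac{4w\alpha}{n^3},\ 0\Bigr).
\]
Each has at most $3N$ points, so (C1) holds. Let $f^*$ equal the targets on these combs.

Proposition~\ref{prop:upper} with $s=1$ realizes each target by a network of size $O(n^3)$ that vanishes on the rest of $\cX$. The sum of the two networks has widths at most $n$. Proposition~\ref{prop:valleys}(b) with $p=2/5$ bounds the error by $C\{(w/N)^{2/5}+v_n\}$, and $v_n\le2(w/n)^{2/5}$. This is the upper bound.

Now suppose that $\min(m_1,m_2)\le w$ and that $\bt$ is efficient. If $m_1m_2\le N/16$, Proposition~\ref{prop:lower}(a) applies to the first comb. If $\rho(\bt)\le B_*/256$, then part (b) applies to the first comb when $m_1\le w$, and part (c) applies to the second when $m_2\le w$. In these cases $\cE(\bt)\ge\alpha^2/768\ge c/\log n$.

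In the remaining case, $\psi(\bm,\rho(\bt))\ge N/(16n)$. Efficiency and \eqref{eq:exchange} with $f=0$ give $\Gamma(\bt)\ge c_0N/(32n)$. By \eqref{eq:L1}, $\cE(\bt)\ge c/\log^2n$.
\end{proof}

The remark after Theorem~\ref{thm:necessary} on exact representation follows from Step 2 of the next proof, with $P\le2N$.

\section{Proof of the result for deeper networks}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
\emph{Step 1: the problem.}
Put $K=\lceil n^{1/(8L)}\rceil$, $K_1=\lceil n^{3/4}\rceil$, and $K_k=K$ for $2\le k<L$. For $1\le k\le L$, let
\[
\delta_k=\frac{n^{-(L+1)(k-1)}}{4L},\qquad\gamma_k(t)=\sum_{i=k}^Lt^{i-k+1}\be_i .
\]
Thus $\gamma_k$ is the moment curve in the last $L-k+1$ coordinates. Let $\cX_1$ consist of the points
\[
\sum_{k=1}^L\delta_k\gamma_k(t_k),\qquad t_k\in\{1/K_k,2/K_k,\dots,1\}\text{ for }k<L,\quad t_L\in\{-1,0,1\},
\]
with total mass $1/2$ spread uniformly. Since $|\cX_1|\le Cn^{7/8}$, the mass condition in (C1) holds. On $\cX_1$, let $f^*=\alpha1\{t_L=0\}$, where the constant $\alpha$ is chosen in Step 5. Finally, put $G=K^{L^{2-L}}$ and $B_*=G/\delta_L$.

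The points of $\cX_1$ form collinear triples, on which $f^*$ takes the values $0,\alpha,0$. A network of width one is monotone along every line, so $\cR(1)\ge c$.

\emph{Step 2: the first valley.}
Let $P$ be the number of points with $f^*=\alpha$, call them marked, and put $k=\lceil\sqrt P\rceil$. Choose a linear functional $t(\bx)$ that is injective on $\cX$. Cover $t(\cX)$ by at most $k$ disjoint compact intervals, each containing at most $k$ marked values.

For $1\le j\le k$, define $g_j(t)$ on each interval to be $t$ minus the $j$th marked value there, or $1$ if there is no such value. Interpolate linearly between the intervals. The functions $g_j$ share at most $2k$ knots, and for small $\eta>0$,
\[
f^*(\bx)=\frac\alpha\eta\sum_{j=1}^k\bigl(\eta-|g_j(t(\bx))|\bigr)_+\qquad\text{on }\cX .
\]
By \eqref{eq:hat}, this is a three-layer network of width $3k$. Its output is nonnegative, so layers can be appended. Here $3k\le Cn^{7/16}\le n^{4/9}$, and Proposition~\ref{prop:valleys}(a) gives $\cR(\lceil n^{4/9}\rceil)\le Cn^{-1/9}\log^2n\le n^{-1/10}$.

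\emph{Step 3: the second valley.}
Let $p_{k,i}$ be the piecewise linear interpolant of $t^i$ at the points $0,1/K_k,\dots,1$, extended by zero on the left and linearly on the right. For $2\le i\le L$, its slope jumps are $O(1/K_k)$. Starting from $x_i^{(0)}=x_i$, define
\[
x_i^{(k)}=x_i^{(k-1)}-\delta_k\,p_{k,i-k+1}\bigl(x_k^{(k-1)}/\delta_k\bigr),\qquad1\le k<i\le L .
\]
On $\cX_1$, induction shows that $x_k^{(k-1)}=\delta_kt_k$ and that the $k$th step removes the term $\delta_k\gamma_k(t_k)$. Hence $x_L^{(L-1)}=\delta_Lt_L$ there. On $\cX_0$ nothing is subtracted, and $x_L^{(L-1)}=1/2$. Therefore
\[
f^*=(\alpha/\delta_L)\bigl(\delta_L-|x_L^{(L-1)}|\bigr)_+\qquad\text{on }\cX .
\]

For $k<L$, let hidden layer $k$ contain a constant unit, the units $\sigma(\pm x_i^{(k-1)})$ for $i>k$, and the units
\[
K_k^{-1/2}\sigma\bigl(x_k^{(k-1)}-j\delta_k/K_k\bigr),\qquad0\le j<K_k .
\]
The linear map from $(\bx^{(k-1)},1)$ to the preactivations has Frobenius norm $O(1)$. So does the linear map from the activations to $(\bx^{(k)},1)$. The last layer applies \eqref{eq:hat}.

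By (P3), $f^*$ is realized with width at most $K_1+2L+1\le n$ and size $B=C/\delta_L$. Proposition~\ref{prop:valleys}(b) with $p=1/(L+1)$ gives $\cR(m)\le C(G^{-p}+n^{-1/8})\le n^{-c}$ for all $m\ge n$.

\emph{Step 4: the cost of the signal when $m\le n^{5/8}$.}
For $1\le k<L$, a \emph{$k$-cell} is a cube of half-side $2\delta_{k+1}$ in the last $L-k$ coordinate directions, centered at one of the points $\sum_{i\le k}\delta_i\gamma_i(t_i)$. For $k\ge2$, each $(k-1)$-cell contains its $K$ children. Each $(L-1)$-cell is a segment containing one triple.

For a cell $Q$, let $\omega(f,Q)$ be the least Lipschitz constant on $Q$ of $f-A$ over affine functions $A$. Let $\Omega_k(f)$ be the average of $\omega(f,Q)$ over the $k$-cells. This is a seminorm that vanishes on constants. We prove by induction that
\begin{equation}\label{eq:Omega}
\Omega_k(f)\le CK^{-L^{1-k}}\qquad\text{for }f\in\cP_{k+1},\quad1\le k<L .
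\end{equation}
It suffices to bound $\Omega_k(\sigma(f))$ for $f\in\cP_k$.

Let $k=1$. An affine function $A$ with unit gradient has zeros in at most $L$ of the $1$-cells. Otherwise the polynomial $A(\delta_1\gamma_1(t))$ would be $O(\delta_2)$ at $L+1$ points spaced at least $1/K_1$ apart. By Lagrange interpolation its coefficients would be $O(K_1^L\delta_2)=o(\delta_1)$, whereas its nonconstant coefficients have Euclidean norm $\delta_1$.

Now argue as in the proof of Proposition~\ref{prop:lower}(a). The first-layer hyperplanes of $f$ meet at most $Lm$ cells and divide the others into at most $Lm+1$ groups. On each group, $\sigma(f)$ is affine on all but $L$ cells. Thus $\Omega_1(\sigma(f))\le Cm/K_1\le C/K$.

Let $k\ge2$, let $f\in\cP_k$, and fix a $(k-1)$-cell $Q$ with center $\bz$. On $Q$ write $f=A+e$, where $A$ is affine, $e(\bz)=0$, and $e$ has Lipschitz constant $\omega=\omega(f,Q)\le1$. Let $a\le2$ be the norm of the gradient of $A$ in the directions of $Q$. Every child $Q'$ has $\omega(\sigma(f),Q')\le\omega+a$. If $f$ has no zero on $Q'$, this improves to $\omega$.

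Suppose that $a>0$ and that $f$ has a zero on the child with parameter $t$. Then the polynomial $\chi(t)=A(\bz+\delta_k\gamma_k(t))/(a\delta_k)$ satisfies
\[
|\chi(t)|\le v:=C\bigl(\omega/a+n^{-(L+1)}\bigr).
\]
Its nonconstant coefficients have norm one, so $\max_{[0,1]}|\chi|\ge c$. The Remez inequality \citep[Section 5.1]{borwein} states that $\max_{[0,1]}|\chi|\le(4/|E|)^L\sup_E|\chi|$ for polynomials of degree at most $L$ and measurable $E\subset[0,1]$. Hence the set $\{|\chi|\le v\}\cap[0,1]$ has length at most $Cv^{1/L}$.

This set is a union of at most $L+1$ intervals, so it contains at most a fraction $C(v^{1/L}+1/K)$ of the grid. The average of $\omega(\sigma(f),Q')$ over the children is therefore at most
\[
\omega+Ca(v^{1/L}+1/K)\le C(\omega^{1/L}+1/K).
\]
The final bound also holds if $a=0$. Averaging over $Q$ and using Jensen's inequality, we obtain $\Omega_k(\sigma(f))\le C\{\Omega_{k-1}(f)^{1/L}+1/K\}$. This proves \eqref{eq:Omega}.

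\emph{Step 5: the peak.}
Let $\sqrt n\le m\le n^{5/8}$, and let $\bt\in\Theta_m$ be efficient. The second difference of $g=g(\cdot;\bt)$ on the triple in a cell $Q$ has absolute value at most $2\delta_L\omega(g,Q)$. By (P1) and \eqref{eq:Omega} with $k=L-1$, its absolute value averages to at most $C_1\rho(\bt)/B_*$ over the triples. Here $C_1\ge1$ does not depend on $\alpha$.

If $\rho(\bt)\le\alpha B_*/(2C_1)$, then at least half of the triples have absolute second difference at most $\alpha$. Each of them contains a point with $|g-f^*|\ge\alpha/4$, so $\cE(\bt)\ge\alpha^2/192$.

Otherwise, $\psi(m,\rho(\bt))\ge\{\alpha/(2C_1)\}^{2/5}$. Choose $\alpha$ so small that $c_0\{\alpha/(2C_1)\}^{2/5}\ge3\alpha^2$. Efficiency and \eqref{eq:exchange} with $f=0$ give $\Gamma(\bt)\ge\alpha^2$, and \eqref{eq:L1} gives $\cE(\bt)\ge c$.
\end{proof}

\end{document}
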